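\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{Low-Rank Approximation of Positive Semidefinite Matrices\\ at the Cost of Reading $k/\eps$ Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a relative-error low-rank approximation of a positive semidefinite (PSD) matrix costs no more queries than reading its diagonal and a few of its columns, however sparse those columns are. Let $m=\lceil (k+\log(1/\delta))/\eps\rceil$, and let $\nnz_m(A)$ count the entries stored in the $m$ densest columns of an $n\times n$ PSD matrix $A$. For $m\le n^{1/10}$ we make $O(n+\nnz_m(A))$ queries and, with probability $1-\delta$, find a PSD matrix $B$ of rank at most $k$ with $\norm{A-B}_F^2\le(1+\eps)\norm{A-A_k}_F^2$. The best previous bound was $\min\{\nnz(A),\tilde O(nk/\eps)\}$, for constant $\delta$. A matching lower bound shows that, in this range, matrices with at most $s$ entries per column have query complexity
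\[
\Theta\big(n+s\,(k+\log(1/\delta))/\eps\big),
\]
with no hidden logarithms. The expected running time is $O(n)+s\cdot\poly(m)$. A second algorithm makes $O(n)+\tilde O(\nnz_{\lceil k/\eps\rceil}(A))$ queries for all values of $k$ and $\eps$.
\end{abstract}

\section{Introduction}

Given $A\in\R^{n\times n}$, the low-rank approximation problem asks for a matrix $B$ of rank at most $k$, in factored form, such that
\begin{equation}\label{eq:goal}
\norm{A-B}_F^2\le(1+\eps)\norm{A-A_k}_F^2 .
\end{equation}
Here $A_k$ is the truncated singular value decomposition. A line of work starting with Frieze, Kannan and Vempala \cite{FKV04} led to the algorithm of Clarkson and Woodruff \cite{CW13}, which runs in $O(\nnz(A))+n\cdot\poly(k/\eps)$ time. On arbitrary inputs the first term is unavoidable, because any unread entry might dominate the matrix.

Musco and Woodruff \cite{MW17} showed that PSD matrices are easier. Their main theorem achieves \eqref{eq:goal} with constant probability from $\tilde O(nk/\eps^{2.5})$ entries, and they proved that $\Omega(nk/\eps)$ entries are needed. Bakshi, Chepurko and Woodruff \cite{BCW20} lowered the upper bound to $\tilde O(nk/\eps)$. This is the best bound we know of; see also the recent account in \cite{BEMT26}.

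\subsection{Low-Rank Approximation of Sparse PSD Matrices}

Many large PSD matrices are sparse, including graph Laplacians, stiffness matrices and compactly supported kernels. Suppose $A$ has at most $s$ entries per column. The bounds above let us use its sparsity and pay $ns$, or use its positivity and pay $nk/\eps$. Yet a good approximation is spanned by $O(k/\eps)$ columns \cite{BDM14}, which hold only $O(sk/\eps)$ entries. We ask whether it can be found at that price.

The algorithms of \cite{MW17,BCW20} do not achieve this. They inspect a random submatrix with at least $\sqrt{nk/\eps}$ rows and columns. Even when that submatrix is mostly zero, probing it costs $nk/\eps$ and scanning its columns costs $s\sqrt{nk/\eps}$.

We use the standard sparse access model. A symmetric set of \emph{stored} positions contains the diagonal and all nonzero entries, and each column has a list of its stored positions. The pattern is not known in advance. One query returns the length of a list, a specified element of a list, or an entry $A_{ij}$ together with whether it is stored. We write $\nnz_m(A)$ for the total length of the $m$ longest lists and $\nnz(A)$ for that of all lists, so $\nnz_m(A)\le\min\{nm,\nnz(A)\}$. When every position is stored, this is exactly the entry query model of \cite{MW17,BCW20}.

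\subsection{Our Results}

Let $m=\lceil(k+\log(1/\delta))/\eps\rceil$. Our main algorithm achieves \eqref{eq:goal} with probability $1-\delta$ using $O(n+\nnz_m(A)+m^{10})$ queries (Theorem \ref{thm:main}). We have not optimized the last term, which is absorbed when $m\le n^{1/10}$. In that range, for matrices with at most $s$ stored entries per column, the bound is optimal up to an absolute constant in all of $n,s,k,\eps$ and $\delta$ (Theorem \ref{thm:lower}). The expected running time is $O(n)+s\cdot\poly(m)$, which is $O(n)$ as soon as $s\le n/\poly(m)$.

For dense matrices we obtain the tight bound $\Theta(n(k+\log(1/\delta))/\eps)$. This removes the logarithmic factors of \cite{BCW20}, and it also shows that failure probability $e^{-k}$ costs only a constant factor more than failure probability $1/3$. We do not improve the running time of \cite{BCW20} on dense inputs.

Our second algorithm removes the additive term at the price of logarithms. For all $k$ and $\eps$, it reads the diagonal and the list lengths, makes $\tilde O(\nnz_{\lceil k/\eps\rceil}(A))$ further queries, and runs in polynomial time (Theorem \ref{thm:all}). For example, when $s=k/\eps=\sqrt n$ it makes $\tilde O(n)$ queries, while every earlier bound in Table \ref{tab} is at least $n^{3/2}$.

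\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Source}&\textbf{Queries}&\textbf{Runtime}&\textbf{Failure}\\\hline
\cite{CW13}&$O(ns)$&$O(ns)+n\cdot\poly(k/\eps)$&constant\\\hline
\cite{MW17}&$\tilde O(nk/\eps^{2.5})$&$nk^{\omega-1}\poly(\log n/\eps)$&constant\\\hline
\cite{BCW20}&$\tilde O(nk/\eps)$&$\tilde O(n(k/\eps)^{\omega-1})$&constant\\\hline\hline
Theorem \ref{thm:main}, $m\le n^{1/10}$&$O(n+sm)$&$O(n)+s\cdot\poly(m)$&$\delta$\\\hline
Theorem \ref{thm:lower}, $n\ge Cm^3$&$\Omega(n+sm)$&&$\delta$\\\hline
Theorem \ref{thm:all}, all $k,\eps$&$O(n)+\tilde O(sk/\eps)$&$\poly(n)$&$1/n$\\\hline
\end{tabular}
\caption{Bounds for \eqref{eq:goal} on PSD matrices with at most $s$ stored entries per column. Here $\omega$ is the matrix multiplication exponent. Lower order terms in earlier work are omitted.}\label{tab}
\end{table}

\subsection{Algorithm Overview}

Write $\tau=\norm{A-A_k}_F^2$. We run adaptive sampling \cite{DRVW06,DV06} on $A$ itself. This requires drawing columns in proportion to their squared error under the current approximation. Bhattacharjee, Epperly, Musco and Tian \cite{BEMT26} showed that rejection sampling draws a column of a PSD matrix by squared length using $O(n)$ queries. We use their idea, but we can afford only $O(s)$ queries per sample, and our error matrices are neither PSD nor sparse.

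We first split $A=N+R$ by a partial Cholesky factorization with $\sum_iR_{ii}^2=O(\tau)$. The choice of pivots combines the convex relaxation of \cite{DTV11} with locally maximal volume \cite{Pan00}. We then zero out each entry of $N$ of magnitude at most $\sqrt{R_{ii}R_{jj}}$. The resulting known matrix agrees with $A$ at every position outside the unknown pattern, and is within $2\sqrt{R_{ii}R_{jj}}$ of $A$ inside it. This gives a rejection sampler for the error of \emph{any} known approximation, at $O(s)$ queries per sample while the squared error is $\Omega(\tau)$.

Next we need a constant factor approximation. Halving the error repeatedly would cost a logarithm. We instead use $O(m)$ adaptive steps to reach error $O(n^{1/10}\tau)$, and draw a larger pool of columns \emph{without reading them}. The pool lets us approximate a random submatrix of the kind introduced in \cite{MW17} from few of its entries, and from that submatrix we choose $k$ columns. We analyze this step through $\log\det(I+\frac m\tau X^TX)$ in place of $\norm{X}_F^2$. Sampling increases this quantity by more than $m$ only with probability $e^{-m}$, and once it is $O(m)$, another $m$ adaptive steps bring the error to $O(\tau)$. A last batch of $O(m)$ samples, for which we prove an exponential tail bound, gives \eqref{eq:goal}.

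\subsection{Open Questions}

We do not know whether the logarithms and the additive term can be removed simultaneously. It would also be interesting to obtain a running time close to $n+sk/\eps$.

\subsection{Paper Outline}

\noindent\textbf{Section \ref{sec:diag}: Reducing the Diagonal.} We fix notation and compute the splitting $A=N+R$.

\noindent\textbf{Section \ref{sec:sample}: Error Sampling.} We build the sampler and prove the tail bound.

\noindent\textbf{Section \ref{sec:select}: Column Selection.} We give the tools for a constant factor approximation.

\noindent\textbf{Section \ref{sec:full}: Full Algorithm.} We prove the main theorem.

\noindent\textbf{Section \ref{sec:lower}: Lower Bound.} We show that its query bound is optimal.

\noindent\textbf{Section \ref{sec:all}: Large Rank and High Accuracy.} We treat unrestricted $k$ and $\eps$.

\section{Reducing the Diagonal}\label{sec:diag}

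Let $0<\eps\le1$ and $0<\delta\le1/3$. Logarithms are natural. Through Section \ref{sec:full} we write
\[
L=\log\frac1\delta,\quad m=\Big\lceil\frac{k+L}{\eps}\Big\rceil,\quad s=\Big\lceil\frac{\nnz_m(A)}{m}\Big\rceil,\quad \tau=\norm{A-A_k}_F^2,\quad \eta^2=\frac\tau m .
\]
We may assume that $n/m$ exceeds a large constant, since otherwise we can afford to read all of $A$. Every column outside the $m$ longest has at most $s$ stored entries, and any $O(m)$ columns can be read with $O(sm)=O(\nnz_m(A))$ queries. Note that $e^{-m}\le\delta$. Running times assume exact arithmetic, with eigendecompositions in cubic time.

Rows and columns of $X$ are written $X_{i,*}$ and $X_{*,j}$. A \emph{sampling matrix} of size $t$ for a distribution $p$ has $t$ independent columns, each equal to $e_i/\sqrt{tp_i}$ with probability $p_i$.

\begin{fact}[Matrix Chernoff Bound, see \cite{Tro15}]\label{fact:embed}
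Let $V$ have $r$ orthonormal columns and $\norm{V_{i,*}}^2\le\alpha p_i$ for all $i$. If $S$ is a sampling matrix for $p$ of size at least $C\alpha\log(2r/\delta)$, for an absolute constant $C$, then with probability $1-\delta$ we have $\norm{S^TVx}\ge\norm x/2$ for all $x$.
\end{fact}

For a set $K$ of \emph{pivots}, let
\[
N=A_{*,K}(A_{K,K})^+A_{K,*},\qquad R=A-N,\qquad d_i=R_{ii},\qquad D=\sum_i d_i^2 .
\]
If $x_i$ is the component of $A^{1/2}e_i$ orthogonal to $\{A^{1/2}e_j:j\in K\}$, then $R_{ij}=\langle x_i,x_j\rangle$. Hence $0\preceq R\preceq A$ and $|R_{ij}|\le\sqrt{d_id_j}$. Once the diagonal and the pivot columns have been read, $N$ and $d$ are known and each entry of $R$ costs one query. Our goal is $D=O(\tau)$.

\begin{lemma}[Greedy Start]\label{lem:greedy}
From any pivot set, add the index of the largest current $d_i$ a total of $2k$ times, stopping early if $R=0$. Afterwards $D\le16nk^4\tau$.
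\end{lemma}
\begin{proof}
Suppose the final value $d_{\max}=\max_id_i$ is positive. On the $2k$ new pivots, the initial residual has a Cholesky factorization $G\Lambda G^T$. Here $\Lambda\succeq d_{\max}I$, and $G$ is unit lower triangular with entries in $[-1,1]$. Since $\det G=1$ and $\sigma_1(G)\le2k$, we have $1\le(2k)^k\sigma_{k+1}(G)^k$. Interlacing then gives $\sqrt\tau\ge\lambda_{k+1}(A)\ge d_{\max}/(2k)^2$.
\end{proof}

To improve on this we solve a small geometric problem on a sample. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}[Fourth Power Subset Selection]\label{lem:subset}
Given the Gram matrix of unit vectors $y_1,\dots,y_p$, we can find in $\poly(p)$ time at most $4k$ of them whose span $\mathcal G$ satisfies $\sum_a\dist(y_a,\mathcal G)^4=O\big(1+\sum_a\dist(y_a,\mathcal F)^4\big)$ for every subspace $\mathcal F$ of dimension at most $k$.
\end{lemma}

\begin{lemma}[One Round]\label{lem:round}
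Suppose $D>0$. Draw $p\ge8k$ independent indices with probabilities $d_i^2/D$. Apply Lemma \ref{lem:subset} to the corresponding vectors $y_i=x_i/\sqrt{d_i}$, and add the selected indices as pivots. With probability $1-\delta$, the new value of $D$ is
\[
D'=O\Big(\tau+\frac{k\log p+L}{p}\,D\Big).
\]
\end{lemma}
\begin{proof}
For a subspace $\mathcal G$ let $f(\mathcal G)=\sum_i(d_i^2/D)\dist(y_i,\mathcal G)^4$, and let $\hat f(\mathcal G)$ be the corresponding sample mean. It is a mean of $[0,1]$ variables, and $D'=Df(\mathcal G)$ for the selected span $\mathcal G$.

The squared distance from $A^{1/2}e_i$ to the top $k$ eigenspace of $A$ is $(A-A_k)_{ii}$. Project this eigenspace orthogonally to the pivot vectors, and call the result $\mathcal F$. Distances do not increase, so $Df(\mathcal F)\le\sum_i(A-A_k)_{ii}^2\le\tau$. By a Chernoff bound, $\hat f(\mathcal F)\le2\tau/D+O(L/p)$ with probability $1-\delta/2$.

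Now fix at most $4k$ positions in the sample, condition on their values, and let $\mathcal G$ be their span. At least $p/2$ independent samples remain. A Chernoff bound and a union bound over the at most $(p+1)^{4k}$ choices give $f(\mathcal G)\le4\hat f(\mathcal G)+O((k\log p+L)/p)$ for all such spans, with probability $1-\delta/2$. The selected span has $\hat f(\mathcal G)=O(\hat f(\mathcal F)+1/p)$, and the lemma follows.
\end{proof}

\begin{corollary}[Small Diagonal]\label{cor:diag}
With $O(n+sm+m^4)$ queries and $O(n)+s\cdot\poly(m)$ time, we can find and read $O(m)$ pivot columns, including the $m$ longest, such that $D=O(\tau)$ with probability $1-O(\delta)$.
\end{corollary}
\begin{proof}
Read the diagonal and the list lengths, pivot on the $m$ longest columns, and apply Lemma \ref{lem:greedy}. Now $D\le16n^5\tau$. Take $p=8m\lceil n^c\rceil$, where the constant $c\le1/4$ is small enough that Lemma \ref{lem:subset} runs in $\sqrt n\poly(m)$ time. Each round gives $D'=O(\tau+Dn^{-c}\log n)$, so $O(1)$ rounds suffice. A round reads $p^2=O(n+m^4)$ entries and at most $4k$ columns.

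Pivoting changes only $O(sm)$ diagonal entries in total. So each greedy pivot is among these or among the $O(sm)$ largest diagonal entries of $A$, which we find once by linear time selection. This gives the time bound.
\end{proof}

From now on $N,R,d,D$ are fixed, and we assume $D=O(\tau)$. If $D=0$ then $A=N$ and we return $N_k$. So we also assume $D>0$, and hence $\tau>0$.

\section{Error Sampling}\label{sec:sample}

\begin{lemma}[Error Sampler]\label{lem:sampler}
Let $M$ be a known symmetric matrix and $E=A-M$. There is a random \emph{trial} that makes $O(1)$ queries and returns each index $j$ with probability $\norm{E_{*,j}}^2/W$, and otherwise returns nothing. The number $W$ is determined by known data and satisfies
\[
\max\{\norm E_F^2,\,8sD\}\le W\le4\norm E_F^2+24sD .
\]
Suppose moreover that $M=N+QXQ^T$, where $Q$ is an orthonormal basis for $O(m)$ columns of $R$ that have been read. Then, after $s\cdot\poly(m)$ preprocessing, a trial takes $\poly(m)$ expected time.
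\end{lemma}
\begin{proof}
Let $\chi_{ij}\in\{0,1\}$ indicate that $(i,j)$ is stored. Set $\hat N_{ij}=N_{ij}$ if $|N_{ij}|>\sqrt{d_id_j}$, and $\hat N_{ij}=0$ otherwise. If $(i,j)$ is not stored then $|N_{ij}|=|R_{ij}|\le\sqrt{d_id_j}$, so $\hat N_{ij}=0=A_{ij}$. Therefore
\[
(A-\hat N)_{ij}^2\le4d_id_j\chi_{ij}\le2(d_i^2+d_j^2)\chi_{ij}.
\]
A column with $d_i>0$ has at most $s$ stored entries, so $\norm{A-\hat N}_F^2\le4sD$. The matrix $Z=M-\hat N$ is known, and $E=(A-\hat N)-Z$. Thus
\[
E_{ij}^2\le w_{ij}:=2Z_{ij}^2+4(d_i^2+d_j^2)\chi_{ij}.
\]
Put $W=2\norm Z_F^2+8sD\ge\sum_{ij}w_{ij}$. The upper bound on $W$ follows from $\norm Z_F^2\le2\norm E_F^2+8sD$.

A trial has two branches. With probability $2\norm Z_F^2/W$, it proposes $(i,j)$ in proportion to $Z_{ij}^2$. Otherwise it draws $i$ with probability $d_i^2/D$ and looks at a uniformly random one of the first $s$ slots of list $i$. If the slot is empty it returns nothing. If the slot holds $j$, it proposes $(i,j)$ or $(j,i)$ with equal probability. Overall, $(i,j)$ is proposed with probability exactly $w_{ij}/W$. The trial queries this entry and returns $j$ with probability $E_{ij}^2/w_{ij}$.

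For the time bound we must avoid forming $Z$. Write $B=QXQ^T$, and let $T$ be the union of the lists of the pivots and of the columns defining $Q$. Then $|T|=O(sm)$, both $N$ and $B$ are supported on $T\times T$, and $Z=B+(N-\hat N)$. Hence
\[
Z_{ij}^2\le v_{ij}:=2\norm{Q_{i,*}}^2\norm{B_{*,j}}^2+2d_id_j\mathbf 1[i,j\in T].
\]
This is a sum of two product measures on $T\times T$, so it can be sampled after $s\cdot\poly(m)$ preprocessing. We have $(\sum_{i\in T}d_i)^2\le|T|D=O(mW)$ and $\norm B_F\le\norm E_F+\norm{R_{T,T}}_F\le\sqrt W+\sum_{i\in T}d_i$. So $\bar v=\sum v_{ij}=O(m^2W)$.

Choose between the branches with odds $2\bar v:8sD$. In the first branch, draw $(i,j)$ from $v$ and keep it with probability $Z_{ij}^2/v_{ij}$; if it is not kept, restart the trial. This gives the same proposal distribution. Restarts make no queries, and their expected number is $O(m^2)$. The table for sampling by $d_i^2$ is built once, within the time of Corollary \ref{cor:diag}.
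\end{proof}

The next bound is classical in expectation \cite{FKV04,DRVW06}. We need the confidence parameter to be added to $k$.

\begin{lemma}[Tail Bound for Length-Squared Sampling]\label{lem:tail}
Fix $V$ with $k$ orthonormal columns. Run independent trials until $t_1$ of them have returned an index or $t_2$ have been made. Let $P$ project onto the span of the returned columns of $E$. With probability $1-2\delta$,
\[
\norm{(I-P)EV}_F^2\le8(k+L)\max\{\norm E_F^2/t_1,\;W/t_2\}.
\]
\end{lemma}
\begin{proof}
Assume $E\ne0$ and consider an infinite sequence of trials. Let $P_t$ be the projection after $t$ trials, and let $f_t=\norm{(I-P_t)EV}_F^2/W$. We show by induction that $a_t:=\E e^{tf_t/4}\le e^{2k}$. Clearly $a_0=1$.

Condition on the first $t-1$ trials. Put $\theta=t/4$ and $Y=(I-P_{t-1})EV/\sqrt W$. Let $\Pi$ project onto the left singular vectors of $Y$ whose squared singular value exceeds $1/\theta$. Let $x$ be the column returned in trial $t$, scaled to unit length, or $0$ if there is none. Adding $x$ to the span gives
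\[
f_{t-1}-f_t\ge\norm{Y^Tx}^2\ge\norm{\Pi x}^2/\theta .
\]
Since $\Pi P_{t-1}=0$, we also have
\[
\E\norm{\Pi x}^2=\norm{\Pi E}_F^2/W\ge\norm{\Pi Y}_F^2\ge f_{t-1}-k/\theta .
\]
Using $e^{-u}\le1-u/2$ on $[0,1]$, the conditional mean of $e^{\theta f_t}$ is therefore at most
\[
\exp\big(\theta f_{t-1}-(f_{t-1}-k/\theta)/2\big)=\exp\big((t-2)f_{t-1}/4+2k/t\big).
\]
As $t-2\le(t-1)^2/t$, Jensen's inequality gives $a_t\le a_{t-1}^{(t-1)/t}e^{2k/t}\le e^{2k}$.

By Markov's inequality, $f_{t_2}\le8(k+L)/t_2$ with probability $1-\delta$. The trials that return an index form a sequence of the same kind with $W=\norm E_F^2$, so the corresponding bound holds for the first $t_1$ of them. The procedure stops at one of these two times.
\end{proof}

We also need to compress a matrix onto a known subspace. As in \cite{MW17,BCW20}, this is done by leverage score regression. The proof is in Appendix \ref{app}.

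\begin{lemma}[Fitting]\label{lem:fit}
Let $G$ be $A$ or $R$, let $Q$ have $r$ orthonormal columns, and let $P=QQ^T$. With $O(r^2(\log(2r)+\gamma^{-2})L)$ queries we can find a symmetric $X$ such that $\norm{X-Q^TGQ}_F\le\gamma\norm{G-PGP}_F$ with probability $1-\delta$. After one pass over the nonzero rows of $Q$, the time is $\poly(rL/\gamma)$.
\end{lemma}

\section{Column Selection}\label{sec:select}

For a set $J$, let $P_J$ project onto the span of $R_{*,J}$, and let $\err(J)=\norm{(I-P_J)R}_F^2$. We measure progress with
\[
\Phi(X)=\log\det(I+X^TX/\eta^2).
\]
This is an increasing function of the singular values of $X$. It satisfies
\begin{equation}\label{eq:phi}
\Phi(X)\le\norm X_F^2/\eta^2,\qquad \Phi(2X)\le4\Phi(X),\qquad\Phi(X+Y)\le2\Phi(X)+2\Phi(Y).
\end{equation}
The last two inequalities follow from $(X+Y)^T(X+Y)\preceq2X^TX+2Y^TY$ and from $\det(I+G+H)\le\det(I+G)\det(I+H)$ for PSD $G,H$.

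\subsection{Adaptive Sampling}

The determinant identity in the next proof is from Deshpande and Vempala \cite{DV06}. Rejection sampling is used to simulate random pivots in \cite{ETW25}.

\begin{lemma}[Adaptive Steps]\label{lem:adaptive}
Let $|J_0|=O(m)$, $m\le r=O(m)$ and $\phi=\Phi((I-P_{J_0})R)$. With $O(sm+m^6)$ queries and $s\cdot\poly(m)$ expected time, we can find and read a set $J$ of $O(m)$ columns, and find $B=QXQ^T$ with $Q$ an orthonormal basis of $R_{*,J}$, such that with probability $1-O(\delta)$,
\[
\norm{R-B}_F^2\le4\max\{D,\;r\eta^2e^{(\phi+m)/r}\}.
\]
\end{lemma}
\begin{proof}
Start with $J=J_0$. For each new $J$, compute $B$ by Lemma \ref{lem:fit} with $G=R$, $\gamma=1$ and failure probability $\delta/r$. If the fit succeeds, then
\[
\norm{R-B}_F^2\le2\norm{R-P_JRP_J}_F^2\le4\err(J).
\]
Run trials for $M=N+B$, so that $E=R-B$. When a trial returns $j$, read that column and add $j$ to $J$ with probability $\norm{(I-P_J)R_{*,j}}^2/\norm{E_{*,j}}^2$. This is at most $1$ because $(I-P_J)R=(I-P_J)E$. Stop after $r$ additions, $32r$ column reads or $320sr$ trials, whichever comes first, and output the last fit. The costs are as stated.

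While $\err(J)>D$ and the fits succeed, we have $W\le40s\cdot\err(J)$. So each trial causes an addition with conditional probability at least $1/(40s)$, and each column read does so with conditional probability at least $1/4$. By Chernoff bounds, with probability $1-O(\delta)$ all fits succeed and we either make $r$ additions or reach $\err(J)\le D$.

Whether or not the fits succeed, the next addition is $j$ with probability $\norm{(I-P_J)R_{*,j}}^2/\err(J)$ if we ignore the cutoffs. Let $G=R(I-P_{J_0})R$. Along a sequence of additions forming a set $K'$, the numerators multiply to $\det G_{K',K'}$. If the final error exceeds $\theta$, then so does every denominator. Hence the probability of making $r$ additions and ending with error above $\theta$ is at most
\[
\frac{r!}{\theta^r}\sum_{|K'|=r}\det G_{K',K'}\le\Big(\frac{r\eta^2}{\theta}\Big)^r\det(I+G/\eta^2)=\Big(\frac{r\eta^2}{\theta}\Big)^re^\phi .
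\]
For $\theta=r\eta^2e^{(\phi+m)/r}$ this equals $e^{-m}$.
\end{proof}

\subsection{Selecting Columns from an Unread Pool}

By Lemma \ref{lem:adaptive}, it suffices to find a starting set with $\phi=O(m)$. We first show that $\Phi$ behaves well under two kinds of sampling. The second is the volume sampling rule of \cite{BBC20}.

\begin{lemma}[Stability of $\Phi$]\label{lem:stable}
Fix a matrix $X$. Each statement below holds with probability $1-e^{-m}$.
\begin{enumerate}
\item[(a)] If $S$ is a sampling matrix for any distribution, then $\Phi(S^TX)\le\Phi(X)+m$.
\item[(b)] Let $Z$ have $k$ orthonormal columns, and draw a $k$-set $J$ with probability $\det(Z_{J,*})^2$. If $P$ projects onto the span of $X_{*,J}$, then $\Phi((I-P)X)\le2\Phi(X(I-ZZ^T))+2m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Scale so that $\eta=1$. Then $e^{\Phi(X)}$ is the sum of all principal minors of $XX^T$, and also the sum of all squared minors of $X$. In both parts we bound its mean and apply Markov's inequality.

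(a) Let $S$ have size $t$. Minors with a repeated row vanish. The principal minor on a set of $j$ rows receives expected total weight at most $t(t-1)\cdots(t-j+1)/t^j\le1$. So $\E e^{\Phi(S^TX)}\le e^{\Phi(X)}$.

(b) Put $F=X(I-ZZ^T)$ and
\[
H=X-X_{*,J}(Z_{J,*})^{-T}Z^T=F-F_{*,J}(Z_{J,*})^{-T}Z^T .
\]
Then $(I-P)X=(I-P)H$ and $H_{*,J}=0$. Take a set $a$ of $j$ rows and a set $b$ of $j$ columns disjoint from $J$. By the Schur complement formula, $\det(Z_{J,*})^2\det(H_{a,b})^2$ is the squared minor of $\left[\begin{smallmatrix}Z^T\\F_{a,*}\end{smallmatrix}\right]$ on the columns $J\cup b$. Each set of $k+j$ columns arises at most $2^{k+j}$ times. Cauchy--Binet and $FZ=0$ therefore give
\[
\E\sum_b\det(H_{a,b})^2\le2^{k+j}\det(F_{a,*}F_{a,*}^T).
\]
Summing over $a$ yields $\E e^{\Phi(H)}\le2^k\det(I+2FF^T)\le e^{m+2\Phi(F)}$.
\end{proof}

\begin{lemma}[Pool Reduction]\label{lem:pool}
Let $U$ be a set of $O(mn^{1/10})$ indices with $\err(U)=O(\tau)$. With $O(n+m^{10})$ queries and $O(n)+\poly(m)$ time, we can find a set $J_0$ of at most $k$ indices such that $\Phi((I-P_{J_0})R)=O(m)$ with probability $1-O(\delta)$.
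\end{lemma}
\begin{proof}
Call $X$ \emph{small} if $\Phi(X)=O(m)$. By \eqref{eq:phi}, smallness is preserved by adding two small matrices and by multiplying by a matrix of spectral norm $O(1)$. By Lemma \ref{lem:stable}(a), it is preserved by sampling rows or columns, except with probability $\delta$. We use these rules a constant number of times.

Let $H=V\Lambda V^T$ be the part of $R_k$ with eigenvalues at least $\eta$. As $R\preceq A$, we have $\norm{R-H}_F^2\le\tau+k\eta^2\le2\tau$, so $R-H$ is small. Also $\norm{V_{i,*}}^2\le d_i/\eta$, and $\sum_id_i/\eta\le\sqrt{nD}/\eta=O(\sqrt{nm})$. Draw independent sampling matrices $S_1,S_2$ of size $t=\Theta(\sqrt{nm}\log(n/\delta))$ for the distribution proportional to $d_i$. By Fact \ref{fact:embed}, we may assume that
\begin{equation}\label{eq:embed}
\norm{S_1^TVx}\ge\norm x/2\quad\text{and}\quad\norm{S_2^TVx}\ge\norm x/2\qquad\text{for all }x .
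\end{equation}
For any $n\times n$ matrix $X$, write $\tilde X=S_1^TXS_2$.

Query $S_1^TR_{*,U}$ and compute an orthonormal basis $Y$ of its column span. Draw a sampling matrix $S_3$ of size $O(|U|\log(n/\delta))$ by the squared row norms of $Y$, so that by Fact \ref{fact:embed} all singular values of $S_3^TY$ are at least $1/2$. Query $S_3^T\tilde R$ and form
\[
C=Y(S_3^TY)^+S_3^T\tilde R
\]
in factored form, with $C=0$ if $Y$ is empty. Let $Z$ hold $k$ top right singular vectors of $C$. Draw $k$ columns of $S_2$ as in Lemma \ref{lem:stable}(b), and let $J_0$ be their indices in $R$.

The matrix $F=(I-P_U)R$ is small, and the columns of $\tilde R-\tilde F$ lie in the span of $Y$. Therefore
\[
\tilde R-C=\tilde F-Y(S_3^TY)^+S_3^T\tilde F
\]
is small. Since $\tilde R-\tilde H$ is small, so is $C-\tilde H$. As $\tilde H$ has rank at most $k$, we have $\sigma_{k+i}(C)\le\sigma_i(C-\tilde H)$, and so $C(I-ZZ^T)$ is small. It follows that $\tilde H(I-ZZ^T)$ is small.

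By \eqref{eq:embed} for $S_1$, the matrix $HS_2(I-ZZ^T)$ is small. Since $(R-H)S_2$ is small, so is $RS_2(I-ZZ^T)$. Lemma \ref{lem:stable}(b) now shows that $(I-P_{J_0})RS_2$ is small, and hence so is $(I-P_{J_0})HS_2$. By \eqref{eq:embed} for $S_2$, the matrix $(I-P_{J_0})H$ is small. Adding $(I-P_{J_0})(R-H)$ proves the claim.

The number of queries is $O(t|U|\log(n/\delta))=O(n^{0.6}m^{3.5}\log^2n)=O(n^{0.65}m^{3.5})$. By Young's inequality this is $O(n+m^{10})$. The $k$-set can be drawn in $O(tk^2)$ time \cite{BBC20}, and the remaining linear algebra takes $n^{0.7}\poly(m\log n)\le O(n)+\poly(m)$ time.
\end{proof}

\section{Full Low-Rank Approximation Algorithm}\label{sec:full}

We now put the pieces together. Steps 2--4 find a constant factor approximation, and Steps 5--6 refine it. No step needs to know $\tau$.

\paragraph{Algorithm 1: Sparse PSD Low-Rank Approximation}
\begin{enumerate}
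\item Compute $A=N+R$ by Corollary \ref{cor:diag}. If $D=0$, return $N_k$.
\item Apply Lemma \ref{lem:adaptive} with $J_0=\emptyset$ and $r=20m$, obtaining $J_1$ and $B_1$.
\item Let $\alpha=\lceil n^{1/10}\rceil$. Sample as in Lemma \ref{lem:tail} with $M=N+B_1$, $t_1=m\alpha$ and $t_2=m(s+\alpha)$. Let $U$ consist of $J_1$ and the returned indices. Do not read the new columns.
\item Apply Lemma \ref{lem:pool} to $U$. Starting from its output, apply Lemma \ref{lem:adaptive} with $r=m$, obtaining $J_2$ and $B_2$.
\item Sample as in Lemma \ref{lem:tail} with $M=N+B_2$, $t_1=c_1m$ and $t_2=c_1sm$, and read the returned columns. Let $Q$ be an orthonormal basis for these columns of $A$ together with the range of $M$.
\item Apply Lemma \ref{lem:fit} with $G=A$ and $\gamma=\eps/8$, obtaining $X$. Return $QYQ^T$ in factored form, where $Y$ is the PSD matrix of rank at most $k$ nearest to $X$.
\end{enumerate}

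\begin{theorem}[Query-Optimal Low-Rank Approximation]\label{thm:main}
Let $A\in\R^{n\times n}$ be PSD and $m=\lceil(k+\log(1/\delta))/\eps\rceil$. There is an algorithm that makes $O(n+\nnz_m(A)+m^{10})$ queries, runs in $O(n)+\nnz_m(A)\poly(m)$ expected time, and outputs the nonzero rows of a matrix $F\in\R^{n\times k}$ such that, with probability at least $1-\delta$,
\[
\norm{A-FF^T}_F^2\le(1+\eps)\norm{A-A_k}_F^2 .
\]
\end{theorem}
\begin{proof}
We show that Algorithm 1 fails with probability $O(\delta)$ when the constant $c_1$ is large enough. This suffices, because rescaling $\delta$ changes $m$ and $\nnz_m(A)$ only by constant factors.

After Step 1, $\lambda_1(R)^2\le(\tr R)^2\le nD=O(n^2\eta^2)$ and $\norm{R-R_k}_F^2\le\tau$. So $\Phi(R)\le2m\log n+O(m)$, and Step 2 gives $\norm{R-B_1}_F^2=O(\alpha\tau)$.

In Step 3, $E=R-B_1$ and $W=O((s+\alpha)\tau)$. The range of $P_U$ contains the range of $B_1$ and the returned columns of $E$. Apply Lemma \ref{lem:tail} with $V$ the top $k$ eigenvectors of $R$. We obtain
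\[
\err(U)\le\norm{(I-P_U)EV}_F^2+\norm{R-R_k}_F^2=O(\tau).
\]
Lemma \ref{lem:pool} thus supplies a starting set with $\phi=O(m)$, and Step 4 gives $\norm{R-B_2}_F^2=O(\tau)$.

In Step 5, $\norm E_F^2=O(\tau)$ and $W=O(s\tau)$. Let $P=QQ^T$, and now let $V$ hold the top $k$ eigenvectors of $A$. For large $c_1$, Lemma \ref{lem:tail} gives $\norm{(I-P)A_k}_F^2=\norm{(I-P)EV}_F^2\le\eps\tau/8$. Hence $\norm{A_k-PA_kP}_F^2\le\eps\tau/4$. Both $A-A_k$ and $PA_kP$ are PSD, so
\[
\norm{A-PA_kP}_F^2=\tau+\norm{A_k-PA_kP}_F^2-2\langle A-A_k,PA_kP\rangle\le(1+\eps/4)\tau .
\]
Let $X^*=Q^TAQ$, $a=\norm{A-PAP}_F$ and $b=\norm{X^*-X^*_k}_F$. The last display implies $a^2+b^2\le(1+\eps/4)\tau$. Since $X^*_k$ is a candidate for $Y$ and $\norm{X-X^*}_F\le\gamma a$, we have $\norm{X^*-Y}_F\le b+2\gamma a$. Therefore
\[
\norm{A-QYQ^T}_F^2\le a^2+(b+2\gamma a)^2\le(1+2\gamma+4\gamma^2)(a^2+b^2)\le(1+\eps)\tau .
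\]

The algorithm reads $O(m)$ columns and makes $O(sm+m\alpha)$ trials. All other queries number $O(n+m^{10})$, and these counts hold in every execution. Each basis $Q$ has $O(m)$ columns and $O(sm)$ nonzero rows. The time bound follows by adding the bounds in the lemmas.
\end{proof}

\section{Query Lower Bound}\label{sec:lower}

We use Theorem 13 of \cite{MW17}: if $k/\eps=o(s)$, then achieving \eqref{eq:goal} with probability $2/3$ on $s\times s$ PSD matrices requires $\Omega(sk/\eps)$ entry queries. To capture the dependence on $\delta$ we use a variant of their planted block instance.

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following holds. Let $\delta\le1/3$, $m=\lceil(k+\log(1/\delta))/\eps\rceil$, $n\ge Cm^3$ and $1\le s\le n$. Suppose an algorithm makes at most $q$ queries and achieves \eqref{eq:goal} with probability $1-\delta$ on every PSD matrix with at most $s$ stored entries per column. Then $q=\Omega(n+sm)$.
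\end{theorem}
\begin{proof}
On $A=e_ie_i^T$ with only the diagonal stored, the algorithm must identify $i$. So $q=\Omega(n)$, which settles the case $s\le Cm^2$.

Let $s>Cm^2$. Consider inputs that vanish outside a fixed, fully stored $s\times s$ block. Only entry queries in the block are informative, and we may restrict the output to the block. The cited theorem gives $q=\Omega(sk/\eps)$. It remains to prove $q=\Omega(sL/\eps)$ when $L=\log(1/\delta)$ exceeds a large constant.

Let $b=8\sqrt{\eps s}$, and form a set $T$ by including each index independently with probability $p=b/s$. Let $A^{(T)}=I+F$, where $F_{ij}=1$ for distinct $i,j\in T$ and $F_{ij}=0$ otherwise. This matrix is PSD. Call $T$ \emph{typical} if $b/2\le|T|\le2b$. This fails with probability at most $2e^{-b/8}\le\delta$.

For typical $T$, the optimal squared error is at most $s-k$ and $\norm{A^{(T)}}_F^2\le257s$. So a correct output $B$ has $\norm B_F\le18\sqrt s$. It also has an entry above $1/4$ on the support of $F$, since otherwise
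\[
\norm{A^{(T)}-B}_F^2=\norm{I-B}_F^2+\norm F_F^2-2\langle F,B\rangle\ge s-k+\norm F_F^2/2>s-k+\eps s .
\]

Fix the algorithm's random choices, and let $B$ be its output on the identity. Form a graph from the off-diagonal pairs that it queries. If $\norm B_F\le18\sqrt s$, add the $O(s)$ off-diagonal pairs with $B_{ij}>1/4$. If $T$ is typical and contains no edge, then the algorithm also outputs $B$ on $A^{(T)}$, and it is wrong. By Harris's inequality \cite{Har60}, decreasing events under a product measure are positively correlated. So $T$ contains no edge with probability at least
\[
(1-p^2)^{q+O(s)}\ge\exp(-128\eps q/s-O(1)).
\]
Averaging over the random choices shows that this is at most $2\delta$. Hence $q\ge s(L-O(1))/(128\eps)$.
\end{proof}

\section{Large Rank and High Accuracy}\label{sec:all}

When $k/\eps$ is large, even the entries read by Lemma \ref{lem:fit} are too many. We now replace them by whole columns, allowing factors of $\log n$.

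\begin{theorem}[All Ranks and Accuracies]\label{thm:all}
For all $k$ and $0<\eps\le1$, there is a polynomial time algorithm that reads the diagonal and the list lengths of a PSD matrix $A$, makes $\nnz_{\lceil k/\eps\rceil}(A)\cdot\poly(\log n)$ further queries, and with probability $1-1/n$ outputs a PSD matrix $B$ of rank at most $k$ satisfying \eqref{eq:goal}.
\end{theorem}

In this section $m=\lceil k/\eps\rceil$, and $s$ and $\eta$ are defined from $m$ as before. We may assume $3m\le n$, and it suffices to reach error $\tau+O(k\eta^2)=(1+O(\eps))\tau$. The following lemma shows that spectral error $O(\eta)$ is enough, provided the error is smaller on the leading eigenspace.

\begin{lemma}[Perturbation Bound]\label{lem:perturb}
Let $\sigma=\lambda_{k+1}(A)>0$, and let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue at least $\sigma/2$. Let $\Delta$ be symmetric with
\begin{equation}\label{eq:delta}
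\norm\Delta_2=O(\eta),\qquad\norm{\Pi\Delta\Pi}_2=O\big(\eta^2/\sigma+\eta\sqrt{k/m}\big).
\end{equation}
Then the PSD matrix $B$ of rank at most $k$ nearest to $A+\Delta$ has $\norm{A-B}_F^2\le\tau+O(k\eta^2)$.
\end{lemma}
\begin{proof}
Let $x=\norm{A-B}_F^2-\tau\ge0$ and $G=B-A_k$. Optimality of $B$ gives $x\le2\langle\Delta,G\rangle$. Put $b=\min\{\sqrt\tau,\sqrt{2k}\,\sigma\}$. As $G$ has rank at most $2k$,
\[
x=\norm G_F^2-2\langle A-A_k,G\rangle\ge\norm G_F^2-2b\norm G_F ,
\]
so $\norm G_F\le\sqrt x+2b$.

Let $A'=(I-\Pi)A$ and $h(c)=\norm{A+cA'-B}_F^2-\norm{A+cA'-A_k}_F^2$. The function $h$ is affine and $h(0)=x$. The matrix $A_k$ is a best rank-$k$ approximation of both $A+A'$ and $A-A'=\Pi A\Pi$. The first fact gives $h(1)\ge0$. The second, with the Pythagorean theorem, gives $h(-1)\ge\norm{B-\Pi B\Pi}_F^2$. Hence $\norm{B-\Pi B\Pi}_F^2\le2x$.

Now $G=(B-\Pi B\Pi)+\Pi G\Pi$, and both terms have rank at most $2k$. Thus
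\[
x\le2\sqrt{2k}\Big(\norm\Delta_2\sqrt{2x}+\norm{\Pi\Delta\Pi}_2(\sqrt x+2b)\Big)=O\big(\eta\sqrt{kx}+k\eta^2\big),
\]
where we used $b\eta^2/\sigma\le\sqrt{2k}\,\eta^2$ and $b\eta\sqrt{k/m}\le\sqrt k\,\eta^2$. It follows that $x=O(k\eta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Each probabilistic statement below holds with probability $1-n^{-c}$ for a constant $c$ of our choice. We abort if the query budget is exceeded.

\emph{The diagonal.} Pivot on the $m$ longest columns and apply Lemma \ref{lem:greedy}. Then run $O(\log n)$ rounds of Lemma \ref{lem:round} with $p=\Theta(m\log n)$, pivoting on \emph{all} sampled indices. This needs no Gram matrix and can only decrease $D'$, so $D'\le D/2+O(\tau)$. We reach $D=O(\tau)$ after reading $\tilde O(m)$ columns. As before, assume $D>0$.

\emph{Weighted samples.} Let $M$ be known and symmetric. Put $E=A-M$ and $\nu=(\norm E_F^2+D)/m$, and compute the number $W$ of Lemma \ref{lem:sampler} explicitly. Since $W=O(sm\nu)$, the success rate of $O(s\log n)$ trials determines $\nu$ within a factor of two, by a Chernoff bound.

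Given $\kappa=\tilde O(1)$ and scores $a_i\ge0$ with sum $\tilde O(m)$, run $\Theta(\kappa W/\nu)$ trials and draw $\lceil\kappa\sum_ia_i\rceil$ more indices in proportion to $a_i$. The expected number of occurrences of $i$ is then
\[
\rho_i\ge\kappa\big(a_i+\norm{E_{i,*}}^2/\nu\big).
\]
Read the $O(\kappa(m+\sum_i a_i)+\log n)$ columns drawn, which reveals their $\rho_i$. Let $\Gamma$ be the sum of $e_ie_i^T/\rho_i$ over all draws. The total cost is $\tilde O(sm)$. If $\norm X_2,\norm Y_2\le1$ and $\beta=\Omega(1)$, then
\begin{equation}\label{eq:amm}
\rho_i\ge\beta\log n\,\big(\norm{X_{i,*}}^2+\norm{Y_{i,*}}^2\big)\ \text{ for all }i\quad\Longrightarrow\quad\norm{X^T(\Gamma-I)Y}_2=O(\beta^{-1/2}).
\end{equation}
This is the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro15}: the matrix $X^T\Gamma Y$ is a sum of independent terms with total mean $X^TY$, and the norm of each term and both variance parameters are at most $1/(\beta\log n)$.

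\emph{One round.} Let $M$ have rank $\tilde O(m)$, and let $\mu=\norm E_2^2+\nu$. Draw $\Gamma$ with $a=0$ and $\kappa=C\log n$. Let $P$ project onto the span of $M$ and the columns drawn, and let $r=\tilde O(m)$ be its rank. Since $(I-P)E\Gamma=0$, applying \eqref{eq:amm} with $X=Y=E/\sqrt\mu$ gives $\norm{(I-P)E}_2^2=O(\mu/\sqrt C)$. Since $(I-P)E=(I-P)A$, we also have $\norm{(I-P)E}_F^2\le\tau+k\norm{(I-P)E}_2^2$.

Next draw $\Gamma'$ with $a_i=P_{ii}$ and $\kappa=C\lceil r/m\rceil\log n$. Let $\hat A$ be the symmetric part of $M+P\Gamma'E$, which is known. Then $A-\hat A$ is the symmetric part of
\begin{equation}\label{eq:split}
(I-P)E-P(\Gamma'-I)E .
\end{equation}
By \eqref{eq:amm}, the second term has squared spectral norm $O(\mu/(C\lceil r/m\rceil))$, and its rank is at most $r$. Thus
\[
\norm{A-\hat A}_2^2+\norm{A-\hat A}_F^2/m=O(\eta^2+\mu/\sqrt C).
\]
Replace $M$ by $\hat A_{2m}$. In both norms, $\norm{A-\hat A_{2m}}\le\norm{A-A_{2m}}+2\norm{A-\hat A}$, and $\norm{A-A_{2m}}_2\le\eta$. So for large $C$ the new value of $\mu$ is at most $\mu/2+O(\eta^2)$. We start from $M=N$, where $\mu=O(nm\eta^2)$. After $O(\log n)$ rounds, $\mu=O(\eta^2)$.

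\emph{The last round.} For $j\in\{k,2k,4k,\dots\}$ with $j\le3m$, let $U_j$ hold $j$ eigenvectors of $M$ whose eigenvalues are largest in magnitude. Let $S$ be a sampling matrix of size $m$ for the squared row norms of $U_j$. Row $i$ of $ESS^TU_j$ estimates $(EU_j)_{i,*}$ with mean squared error at most $(j/m)\norm{E_{i,*}}^2$. Taking the median of its norm over $O(\log n)$ repetitions gives numbers $g_{ij}$ with
\[
\big|g_{ij}-\norm{(EU_j)_{i,*}}\big|\le2\sqrt{j/m}\,\norm{E_{i,*}}\qquad\text{for all }i .
\]
In particular $\sum_ig_{ij}^2=O(j\eta^2)$. Run one more round without truncating $\hat A$. In this round include every $U_j$ in the range of $P$, and draw $\Gamma'$ with
\[
a_i=P_{ii}+m\sum_j\Big(\frac{\norm{(U_j)_{i,*}}^2}{j}+\frac{g_{ij}^2}{\sum_lg_{lj}^2}\Big),
\]
where $0/0=0$. These scores sum to $\tilde O(m)$. As $\nu=O(\eta^2)$, for each $j$ we have
\[
\rho_i=\Omega\Big(\frac{m\log n}{j}\Big)\Big(\norm{(U_j)_{i,*}}^2+\norm{(EU_j)_{i,*}}^2/\eta^2\Big).
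\]
Let $\Delta=\hat A-A$. Then $\norm\Delta_2=O(\eta)$, and \eqref{eq:amm} and \eqref{eq:split} give $\norm{U_j^T\Delta U_j}_2=O(\eta\sqrt{j/m})$.

It remains to check the second condition in \eqref{eq:delta}. If $\sigma=O(\eta)$ it follows from the first, so assume $\sigma\ge\max\{12\eta,8\norm E_2\}$. Choose the least $j$ in our sequence with $j\ge k+64\tau/\sigma^2$. Then $j\le2k+128m\eta^2/\sigma^2\le3m$ and $\lambda_{j+1}(A)\le\sigma/8$. Let $U_\perp$ hold the remaining eigenvectors of $M$, with eigenvalue matrix $\Lambda'$. By Weyl's inequality, $\norm{\Lambda'}_2\le\sigma/4$.

Write $\Pi=UU^T$ with $AU=U\Lambda$, and put $H=U_\perp^TU$. As in the Davis--Kahan theorem, $H\Lambda-\Lambda'H=U_\perp^TEU$ and $\Lambda\succeq(\sigma/2)I$ give $\norm H_2\le4\norm E_2/\sigma$. Therefore
\[
\norm{\Pi\Delta\Pi}_2\le\norm{U_j^T\Delta U_j}_2+2\norm\Delta_2\norm H_2=O\big(\eta\sqrt{k/m}+\eta^2/\sigma\big).
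\]
We return the matrix $B$ of Lemma \ref{lem:perturb}. After the initial $2n$ queries, the cost is $\tilde O(sm)$.
\end{proof}

\appendix
\section{Additional Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:subset}]
Work in the span of the vectors. Following \cite{DTV11}, minimize $\sum_ag_a^2$, where $g_a=y_a^T(I-X)y_a$, over $0\preceq X\preceq I$ with $\tr X\le k$. Projected gradient descent solves this smooth convex program to additive error $1$ in $\poly(p)$ time. The projection onto any $\mathcal F$, compressed to the span, is feasible. So $\sum_ag_a^2\le1+\sum_a\dist(y_a,\mathcal F)^4$.

Let $\mathcal H$ be spanned by the eigenvectors of $X$ with eigenvalue above $1/2$. Then $\dim\mathcal H\le2k$ and $\dist(y_a,\mathcal H)^2\le2g_a$. Put $h_a^2=2g_a+p^{-1/2}$ and $z_a=y_a/h_a$. Each $z_a$ has norm at most $p^{1/4}$ and lies within distance $1$ of $\mathcal H$.

Repeatedly select a vector $z_a$ at distance more than $1$ from the span of those already selected, until none is left or $4k$ have been selected. In the second case, exchange a selected vector for another whenever this at least doubles the volume. The volume stays in $[1,p^k]$, so there are $O(k\log p)$ exchanges.

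We claim that every $z_a$ is within distance $4$ of the final span $\mathcal G$. Only the second case needs proof. Let $z_a$ have distance $\rho>0$, and let $G$ be the Gram matrix of $z_a$ and the $4k$ selected vectors. No exchange doubles the volume, so each of these $4k+1$ vectors has distance at least $\rho/2$ from the span of the others. Hence $\tr G^{-1}\le4(4k+1)/\rho^2$. All of them are within distance $1$ of $\mathcal H$, so the $2k+1$ smallest eigenvalues of $G$ sum to at most $4k+1$. Hence $\tr G^{-1}\ge(2k+1)^2/(4k+1)\ge(4k+1)/4$. Together these give $\rho\le4$.

Thus $\dist(y_a,\mathcal G)^4\le256h_a^4=O(g_a^2+1/p)$, and summing over $a$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Minimizing $\norm{G-QXQ^T}_F$ is a least squares problem with design matrix $V=Q\otimes Q$, which has $r^2$ orthonormal columns. Its solution is $X^*=Q^TGQ$, and its residual $z$ has norm $\norm{G-PGP}_F$. Row $(i,j)$ of $V$ has squared norm $\norm{Q_{i,*}}^2\norm{Q_{j,*}}^2$. So rows can be drawn by squared norm, and each costs one query.

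Let $S$ be such a sampling matrix of size $t=O(r^2(\log(2r)+\gamma^{-2}))$. The solution of the sampled problem differs from $X^*$ by $(V^TSS^TV)^{-1}V^TSS^Tz$. Since $V^Tz=0$, we have $\E\norm{V^TSS^Tz}^2\le r^2\norm z^2/t$. By Fact \ref{fact:embed} and Markov's inequality, the difference has norm at most $\gamma\norm z/3$ with probability $9/10$.

We amplify with the standard median trick. Among $O(L)$ independent solutions, more than half are this accurate with probability $1-\delta$. Choose the solution with the smallest ball around it that contains more than half of the solutions. That ball has radius at most $2\gamma\norm z/3$ and contains an accurate solution, so its center is within $\gamma\norm z$ of $X^*$. Taking the symmetric part does not increase this distance.
\end{proof}

\end{document}
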